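# On Momentum-Free Acceleration of Hard Thresholding for Sparse Least Squares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that hard thresholding for least squares can reach the square-root dependence on the condition number, up to logarithmic factors, without momentum or line search. The signal model is any union of coordinate subspaces with an exact projection. We assume known restricted eigenvalue bounds, with ratio $\kappa$, on sums of $\mathcal O(\kappa)$ model vectors. Our method takes gradient steps on a growing working set and prunes that set periodically. Its step sizes are random and are drawn before the data are seen. In exact arithmetic, it reduces the root mean square error by a factor $\epsilon$, up to a noise term, in $\mathcal O(\sqrt\kappa\log^3(2\kappa)\log(2/\epsilon))$ gradient steps. In contrast, classical iterative hard thresholding at any fixed sparsity level needs $\Omega(\kappa^{3/5}\log(1/\epsilon))$ steps from a worst-case starting point, for large $\kappa$ and every data-independent choice of step sizes.

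**Keywords:** sparse recovery, hard thresholding, random step sizes, Chebyshev iteration, structured sparsity.

## 1. INTRODUCTION

Let $\mathcal M$ be a family of subsets of $\{1,\dots,N\}$, each of size at most $K$. Let $\Sigma_K$ be the set of vectors whose support lies in a member of $\mathcal M$. Plain sparsity is the case where $\mathcal M$ contains every $K$-subset; block and tree sparsity are other examples [1]. We want to estimate $x^*\in\Sigma_K$ from a matrix $A\in\mathbb R^{M\times N}$ and the data

$$u=Ax^*+n,\tag{1}$$

where the noise $n$ is arbitrary. Write $f(x)=\|u-Ax\|^2$, and let $H_K$ return a nearest point of $\Sigma_K$. The basic method for this task is iterative hard thresholding (IHT) [2]:

$$x_{i+1}=H_K\big(x_i+\mu_iA^\top(u-Ax_i)\big).\tag{2}$$

The speed of such methods depends on restricted eigenvalues. Let $\Sigma_K^{(r)}$ be the set of sums of $r$ elements of $\Sigma_K$, and suppose that, for some $0<\alpha\le\beta$,

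$$\alpha\|x\|^2\le\|Ax\|^2\le\beta\|x\|^2\quad\text{for all }x\in\Sigma_K^{(r)}.\tag{3}$$

We call $\kappa=\beta/\alpha$ the restricted condition number.

Cevher [3] proposed three ways to speed up (2). Two of them store earlier iterates or gradients. The remaining one selects step sizes, within a template of *memoryless* methods that enlarge the support, take gradient steps on it, and prune it. These methods perform well in his experiments, but their guarantees require $\kappa$ to be close to one. This leaves a basic question: can step size selection give a memoryless method the acceleration that momentum gives in convex optimization?

For large $\kappa$ and plain sparsity, the standard guarantees have iteration counts linear in $\kappa$. Jain, Tewari and Kar [4] obtain this rate for IHT at sparsity level $\mathcal O(\kappa^2K)$. Axiotis and Sviridenko [5] lower the level to $\mathcal O(\kappa K)$ by learning a regularizer. The momentum analysis of Khanna and Kyrillidis [6] does not improve the dependence on $\kappa$. Mukhopadhyay and Mukherjee [7] prove an accelerated rate after the support has been identified. For the convex $\ell_1$ formulation, Lin and Xiao [8] obtain a square-root dependence through momentum and homotopy.

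Without a sparsity constraint, step sizes can replace momentum. Young [9] showed this for quadratics with Chebyshev steps, and suitable random steps work as well [10, 11]. For general smooth convex objectives, the silver schedule gives a partial acceleration [12]. It extends to convex proximal steps [13], while lower bounds limit what predetermined schedules can achieve [14]. The positive results rely on a fixed convex problem. Hard thresholding changes the subspace as it runs, and Section 4 shows that this is a real obstacle.

**Contributions:** We answer the question for least squares, in exact arithmetic.

1. If (3) holds with known $\alpha,\beta$ and a suitable $r=\mathcal O(\kappa)$, a memoryless method with random, data-independent step sizes halves the root mean square error, up to noise, in $\mathcal O(\sqrt\kappa\log^3(2\kappa))$ gradient steps (Theorem 1). This holds for every family $\mathcal M$ and every starting point. The exponent $1/2$ is optimal. We know of no earlier global guarantee with $o(\kappa)$ gradient steps for a hard thresholding method without momentum.
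2. The method prunes only periodically, and some departure from (2) is necessary. With data-independent step sizes and any fixed sparsity level,  (2) needs $\Omega(\kappa^{3/5})$ steps per constant factor from a worst-case starting point, for large $\kappa$ (Theorem 2).

The main tool is Proposition 1. For a particular law of step sizes, it bounds the expected sum of the restricted gradients independently of the number of rounds, however the working set grows.

## 2. PRELIMINARIES

**Notation:** All norms are Euclidean. We put $g(x)=A^\top(u-Ax)=-\frac12\nabla f(x)$ and $\mathcal X^*=\operatorname{supp}(x^*)$. The matrix $P_{\mathcal S}$ zeroes the coordinates outside $\mathcal S$.

An index set is *admissible* if it lies in a union of $r$ members of $\mathcal M$. For admissible $\mathcal S$, the eigenvalues of $Q_{\mathcal S}=A_{\mathcal S}^\top A_{\mathcal S}$ lie in $[\alpha,\beta]$. Every function of $Q_{\mathcal S}$, including its inverse, is computed on $\mathbb R^{\mathcal S}$ and then padded with zeros to size $N\times N$. All proofs are in the Appendix.

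**Two basic operations:** The first enlarges a working set by repeating the support selection rule of [3]. Given $\mathcal S$, a vector $x$ and an integer $m\ge1$, the operation $\mathrm{Expand}(\mathcal S,x,m)$ computes $g=g(x)$ once and then repeats the following update $m$ times:

$$\mathcal S\leftarrow\mathcal S\cup\operatorname{supp}H_K(g-P_{\mathcal S}g).$$

For plain sparsity, this adds the $mK$ largest gradient coordinates outside $\mathcal S$.

PROPERTY 1 (EXPANSION). *If $\mathcal S'=\mathrm{Expand}(\mathcal S,x,m)$, then*

$$\|P_{\mathcal X^*\setminus\mathcal S'}\,g(x)\|^2\le\frac1m\|P_{\mathcal S'\setminus\mathcal S}\,g(x)\|^2.\tag{4}$$

The second operation is Young's iteration [9], tuned to the interval $[0,2\beta]$. A *cycle of length $\nu$ on $\mathcal S$* consists of the $\nu$ gradient steps

$$x\leftarrow x+\mu_{\nu,j}P_{\mathcal S}\,g(x),\qquad \mu_{\nu,j}=\frac1{2\beta\sin^2\!\big(\frac{(2j-1)\pi}{4\nu}\big)},\qquad j=1,\dots,\nu.\tag{5}$$

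Define the Chebyshev polynomial $p_\nu(\lambda)=\cos\big(\nu\arccos(1-\lambda/\beta)\big)$.

PROPERTY 2 (CYCLES). *Let $\mathcal S$ be admissible and contain $\operatorname{supp}(x)$. Let $x^+$ be the result of a cycle of length $\nu$ on $\mathcal S$, and write $g=g(x)$ and $Q=Q_{\mathcal S}$. Then*

$$P_{\mathcal S}\,g(x^+)=p_\nu(Q)g,\tag{6}$$

$$f(x)-f(x^+)=\big\langle g,Q^{-1}\big(I-p_\nu(Q)^2\big)g\big\rangle\ge0,\tag{7}$$

$$\langle g,Q^{-1}g\rangle\le f(x).\tag{8}$$

**Random cycle lengths:** We draw the length of a cycle from the heavy-tailed law

$$\Pr(\nu=j)=\frac2{4j^2-1},\qquad j=1,2,\dots\tag{9}$$

With probability $2/3$, a cycle is therefore a single step of the usual size $1/\beta$.

LEMMA 2.1 (SQUARE-ROOT RESPONSE). *Under (9), for all $\lambda\in(0,\beta]$,*

$$\mathbb E[1-p_\nu(\lambda)]=\pi\sqrt{\frac\lambda{8\beta}},\qquad \mathbb E[1-p_\nu(\lambda)^2]\ge\frac\pi4\sqrt{\frac\lambda\beta}.\tag{10}$$

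*If $\nu_1,\dots,\nu_T$ are independent with law (9), then $\sum_t\nu_t\le 4T+2T\ln(4T)$ with probability at least $1/2$.*

## 3. ACCELERATION VIA RANDOM STEP SIZES

**Motivation:** On a fixed support, one Chebyshev cycle of length about $\sqrt\kappa$ can reduce the error by a constant factor. But the support has to be discovered, and a full cycle after each of $\sqrt\kappa$ support updates already costs $\kappa$ steps. Updating the support in the middle of a cycle changes the matrix and destroys the cancellations that make long steps safe. We therefore need cycles that are usually short, together with an analysis that tolerates arbitrary growth of the support between them.

**Main idea:** By (10), a random cycle acts in expectation like a gradient step preconditioned by $Q_{\mathcal S}^{-1/2}$. This matrix is a positive mixture of the resolvents $(Q_{\mathcal S}+z)^{-1}$, and each resolvent increases with $\mathcal S$ in the positive semidefinite order. The effects of all support changes can then be bounded by telescoping sums.

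Consider $T$ *rounds*, started from a fixed $x_0$ with $\operatorname{supp}(x_0)\subseteq\mathcal S_0$. Round $t$ chooses a set $\mathcal S_t\supseteq\mathcal S_{t-1}$, and then obtains $x_t$ from $x_{t-1}$ by a cycle of length $\nu_t$ on $\mathcal S_t$. The lengths are independent with law (9).

PROPOSITION 1. *Assume (3). Let each $\mathcal S_t$ be admissible and depend in any way on $\nu_1,\dots,\nu_{t-1}$. Then, for every $T$,*

$$\Big\|\,\mathbb E\sum_{t=1}^TP_{\mathcal S_t}\,g(x_{t-1})\Big\|\le(4+\ln\kappa)\sqrt{\beta f(x_0)}.\tag{11}$$

*Moreover, for every realization,*

$$\sum_{t=1}^T\|P_{\mathcal S_t\setminus\mathcal S_{t-1}}\,g(x_{t-1})\|^2\le\beta f(x_0).\tag{12}$$

For comparison, single steps of size $1/\beta$ make the sum in (11) equal to $\beta(x_T-x_0)$, whose norm can approach $\sqrt\kappa\sqrt{\beta f(x_0)}$. Random cycles replace this factor $\sqrt\kappa$ by a logarithm.

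Deriving acceleration from a small sum of gradients is an idea from Nemirovski's conjugate gradient method [15], where exact subspace minimization supplies the cancellation. Here the law of the step sizes supplies it. Our cycles are also related to random integration times in Hamiltonian methods [16, 17].

We now choose the sets greedily.

PROPOSITION 2. *Assume (3). Let $\mathcal S_t=\mathrm{Expand}(\mathcal S_{t-1},x_{t-1},m)$, and suppose that $\mathcal S_T\cup\mathcal X^*$ is always admissible. If $T\ge400(4+\ln\kappa)\sqrt\kappa$ and $D\ge\|x^*-P_{\mathcal S_0}x^*\|$, then*

$$\mathbb Ef(x_T)\le\frac18f(x_0)+\frac{8\beta D^2}{mT}+9\|n\|^2.\tag{13}$$

**The method:** Algorithm 1 groups $T$ rounds into an *epoch* and $J$ epochs into a *phase*. The expansion budget doubles from one epoch to the next, and each phase ends with hard thresholding. Growing the support greedily before solving accurately is familiar from orthogonal matching pursuit [18] and gradient pursuit [19]. The parameters are

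$$T=\lceil400(4+\ln\kappa)\sqrt\kappa\,\rceil,\quad J=\lceil\log_2(1024\kappa)\rceil,\quad B=4T+2T\ln(4T),\quad r=2^{J+1}+JT.\tag{14}$$

Note that $r\le4096\kappa+JT=\mathcal O(\kappa)$.

---

**Algorithm 1** Memoryless hard thresholding with random cycles

**Input:** $u$, $A$, $\alpha$, $\beta$, a starting point $x_{\rm init}\in\mathbb R^N$, and the number of phases $I$.

1. Set $x=H_K(x_{\rm init})$.
2. Repeat $I$ times:
   - Set $\mathcal S=\operatorname{supp}(x)$.
   - For $e=1,\dots,J$:
     - Draw $\nu_1,\dots,\nu_T$ independently from (9). Redraw the whole list until $\sum_t\nu_t\le B$.
     - For $t=1,\dots,T$: set $\mathcal S=\mathrm{Expand}(\mathcal S,x,\lceil2^e/T\rceil)$, and apply the cycle (5) of length $\nu_t$ on $\mathcal S$.
   - Set $x=H_K(x)$.
3. Return $\hat x=x$.

---

The only data-dependent state is the current vector and its working set. The entire step size sequence can be generated in advance from $\alpha$ and $\beta$.

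THEOREM 1. *Let $\mathcal M$ be any support family, and suppose that (3) holds with the value $r=\mathcal O(\kappa)$ in (14). For every $x^*\in\Sigma_K$, every $n$ and every $x_{\rm init}$, Algorithm 1 in exact arithmetic returns $\hat x\in\Sigma_K$ with*

$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\le2^{1-I}\|x_{\rm init}-x^*\|+\frac{17}{\sqrt\alpha}\|n\|.\tag{15}$$

*The expectation is over the step sizes only. All iterates lie in $\Sigma_K^{(r)}$. In every realization, a phase uses at most*

- *$JB=\mathcal O(\sqrt\kappa\log^3(2\kappa))$ gradient steps;*
- *$JT=\mathcal O(\sqrt\kappa\log^2(2\kappa))$ evaluations of the gradient outside the working set;*
- *$r$ applications of $H_K$.*

The exponent $1/2$ cannot be improved by data-independent steps, even when $N=K=1$. There, with $n=0$ and $A^\top A=\lambda$, the mean error after $i$ steps is the initial error times a polynomial in $\lambda$ of degree at most $i$ that equals one at zero. By Chebyshev's theorem, its modulus is at least $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^i$ somewhere in $[\alpha,\beta]$. For general randomized matrix-vector methods without sparsity, see [20].

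## 4. A BARRIER FOR THRESHOLDING AT EVERY STEP

**Motivation:** Algorithm 1 holds the working set fixed during each cycle. One might hope to insert a good schedule directly into (2) instead, perhaps with a sparsity level $k$ much larger than $K$. This cannot give the square-root rate.

**Main idea:** A Chebyshev schedule pays for its long steps with other steps that nearly cancel an error component. If another group of columns is strongly correlated with the current one, thresholding moves the error to that group at the moment of cancellation. The contraction factor $|1-s|$ of a gradient step is then replaced by $\max\{|1-s|,0.95|s|\}$.

THEOREM 2. *There is an absolute constant $C$ with the following property. Let $\kappa=\beta/\alpha\ge78$, let $k,I\ge1$, and let $\mu_0,\dots,\mu_{I-1}$ be real step sizes, deterministic or random, whose law does not depend on the problem instance. Then there are a matrix $A\in\mathbb R^{2k\times2k}$, with all eigenvalues of $A^\top A$ in $[\alpha,\beta]$, and a $k$-sparse $x_0\neq0$ such that the following holds. For $x^*=0$ and $n=0$, the recursion (2) with plain $k$-sparse thresholding satisfies*

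$$\mathbb E\|x_I-x^*\|\ge\exp\big(-CI\kappa^{-3/5}\big)\,\|x_0-x^*\|,\tag{16}$$

*for every rule of breaking ties.*

This instance satisfies (3) at every order, and its signal lies in every model. Theorem 1 therefore applies to the same instance and starting point, so the two methods are separated by a polynomial factor in $\kappa$. Theorem 2 does not cover data-dependent step sizes or the particular start $x_0=0$.

## 5. COMPUTATIONAL COST

Table 1 summarizes the cost of reaching relative error $\epsilon$ for plain sparsity without noise. For Algorithm 1, the error is the root mean square.

**Table 1.** Dependence on the restricted condition number.

| Method | Sparsity of iterates | Gradient steps |
|---|---|---|
| IHT, constant step [4] | $\mathcal O(\kappa^2K)$ | $\mathcal O(\kappa\log(2\kappa/\epsilon))$ |
| Regularized IHT [5] | $\mathcal O(\kappa K)$ | $\mathcal O(\kappa\log(2\kappa/\epsilon))$ |
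| IHT, data-independent steps, worst start (Theorem 2) | any fixed level | $\Omega(\kappa^{3/5}\log(1/\epsilon))$ |
| Algorithm 1 (Theorem 1) | $\mathcal O(\kappa K)$ | $\mathcal O(\sqrt\kappa\log^3(2\kappa)\log(2/\epsilon))$ |

**Projections:** For plain sparsity, each expansion is a single selection of largest entries. The number of selections per phase is then $\mathcal O(\sqrt\kappa\log^2(2\kappa))$. For a general family $\mathcal M$, our bound on calls to $H_K$ remains $\mathcal O(\kappa)$ per phase, and the acceleration concerns the applications of $A$ and $A^\top$.

**Limitations:** The results in [4, 5] cover general objectives with restricted strong convexity and smoothness, and they bound objective values. Theorem 1 is a recovery guarantee for least squares. Its constants are large, and we make no claim about running times at moderate $\kappa$. The order of steps within a cycle is immaterial in exact arithmetic, but floating-point computation would need a stable ordering [21].

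## 6. CONCLUSIONS

For sparse least squares under a restricted eigenvalue condition of order $\mathcal O(\kappa K)$, hard thresholding attains the square-root rate, up to logarithms, without momentum. It suffices to run Chebyshev cycles of random length on a growing working set and to prune periodically. With data-independent steps, the classical recursion cannot attain this rate from every starting point.

Three questions remain open: whether the logarithms can be removed, whether a deterministic schedule achieves the same rate, and where between $3/5$ and $1$ the best exponent for the classical recursion lies.

## APPENDIX A. PROOFS OF KEY RESULTS

*Proof.* [Property 1] The projection $H_K$ restricts its argument to a member of $\mathcal M$ that carries the most energy. The set $\mathcal X^*\setminus\mathcal S'$ lies in a member of $\mathcal M$, and it is outside the working set during all $m$ repetitions. Hence each repetition adds a set on which $g(x)$ has energy at least $\|P_{\mathcal X^*\setminus\mathcal S'}g(x)\|^2$. The added sets are disjoint, and summing gives (4). □

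*Proof.* [Property 2] A step of size $\mu$ multiplies the restricted gradient by $I-\mu Q$. The numbers $1/\mu_{\nu,j}$ are the $\nu$ zeros of $p_\nu$, and $p_\nu(0)=1$. Thus $\prod_j(1-\mu_{\nu,j}\lambda)=p_\nu(\lambda)$, which proves (6).

Let $f_{\mathcal S}\ge0$ be the minimum of $f$ over vectors supported in $\mathcal S$. Completing the square gives $f(v)=f_{\mathcal S}+\langle g(v),Q^{-1}g(v)\rangle$ for every such $v$. This proves (8). Together with (6) and $|p_\nu|\le1$ on $[0,\beta]$, it also proves (7). □

*Proof.* [Lemma 2.1] Write $\lambda=2\beta\sin^2(\theta/2)$ with $0<\theta\le\pi/2$, so that $p_\nu(\lambda)=\cos\nu\theta$. The Fourier series

$$|\sin(\phi/2)|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos j\phi}{4j^2-1}$$

shows that $\mathbb E[1-\cos\nu\phi]=\frac\pi2|\sin(\phi/2)|$. Taking $\phi=\theta$ gives the identity in (10). Taking $\phi=2\theta$ and using $\cos(\theta/2)\ge1/\sqrt2$ gives

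$$\mathbb E[1-\cos^2\nu\theta]=\frac\pi4\sin\theta=\frac\pi2\sin\frac\theta2\cos\frac\theta2\ge\frac\pi4\sqrt{\lambda/\beta}.$$

Next, $\Pr(\nu\ge j)=1/(2j-1)$. Some $\nu_t$ therefore exceeds $2T$ with probability at most $T/(4T+1)<1/4$. Also,

$$\mathbb E\min\{\nu,2T\}=\sum_{j=1}^{2T}\frac1{2j-1}\le1+\frac12\ln(4T).$$

By Markov's inequality, $\sum_t\min\{\nu_t,2T\}$ exceeds $4T+2T\ln(4T)$ with probability at most $1/4$. A union bound completes the proof. □

*Proof.* [Proposition 1] Abbreviate $g_t=g(x_t)$, $f_t=f(x_t)$, $P_t=P_{\mathcal S_t}$ and $Q_t=Q_{\mathcal S_t}$. Steps 1 to 3 hold for every realization.

*Step 1: monotone resolvents.* Fix $z>0$. Put $R_t=(Q_t+z)^{-1}$ for $t\ge1$, put $R_0=0$, and let $\Delta_t=R_t-R_{t-1}$. For $t\ge1$ and every $v$,

$$\langle v,R_tv\rangle=\max_{\operatorname{supp}(w)\subseteq\mathcal S_t}\big\{2\langle v,w\rangle-\|Aw\|^2-z\|w\|^2\big\}.$$

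The sets are nested, so every $\Delta_t$ is positive semidefinite. In addition, $\sum_t\Delta_t=R_T\preceq(\alpha+z)^{-1}I$.

*Step 2: an energy bound.* For $0<\lambda\le\beta$ we have $\frac1{\lambda+z}\le\frac\beta{\beta+z}\cdot\frac1\lambda$. Hence (6) and (7) give

$$\langle g_{t-1},R_tg_{t-1}\rangle-\langle g_t,R_tg_t\rangle\le\frac\beta{\beta+z}(f_{t-1}-f_t),$$

and (8) gives $\langle g_T,R_Tg_T\rangle\le\frac\beta{\beta+z}f_T$. Adding these inequalities and regrouping the left side yields

$$\sum_{t=1}^T\langle g_{t-1},\Delta_tg_{t-1}\rangle\le\frac\beta{\beta+z}f_0.\tag{17}$$

Multiply (17) by $z$ and let $z\to\infty$. Then $z\Delta_1\to P_1$, and $z\Delta_t\to P_t-P_{t-1}$ for $t\ge2$. This proves (12).

*Step 3: summation by parts.* We have

$$\sum_{t=1}^TR_t(g_{t-1}-g_t)=\sum_{t=1}^T\Delta_tg_{t-1}-R_Tg_T.$$

For a unit vector $y$, the Cauchy–Schwarz inequality for the positive semidefinite forms $\Delta_t$ gives

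$$\Big|\sum_t\langle y,\Delta_tg_{t-1}\rangle\Big|^2\le\langle y,R_Ty\rangle\sum_t\langle g_{t-1},\Delta_tg_{t-1}\rangle\le\frac{\beta f_0}{(\alpha+z)(\beta+z)}.$$

The same bound holds for $|\langle y,R_Tg_T\rangle|^2$, by Cauchy–Schwarz for $R_T$ and $f_T\le f_0$. Therefore

$$\Big\|\sum_tR_t(g_{t-1}-g_t)\Big\|\le2\sqrt{\frac{\beta f_0}{(\alpha+z)(\beta+z)}}.$$

Now integrate using $\lambda^{-1/2}=\frac1\pi\int_0^\infty z^{-1/2}(\lambda+z)^{-1}dz$. Since

$$\int_0^\infty\sqrt{\frac\beta{z(\alpha+z)(\beta+z)}}\,dz\le\int_0^\alpha\frac{dz}{\sqrt{\alpha z}}+\int_\alpha^\beta\frac{dz}z+\int_\beta^\infty\frac{\sqrt\beta\,dz}{z^{3/2}}=4+\ln\kappa,$$

we obtain

$$\Big\|\sum_tQ_t^{-1/2}(g_{t-1}-g_t)\Big\|\le\frac2\pi(4+\ln\kappa)\sqrt{f_0}.\tag{18}$$

*Step 4: averaging.* Given $\nu_1,\dots,\nu_{t-1}$, both $Q_t$ and $g_{t-1}$ are fixed. By (6) and (10),

$$\mathbb E\big[Q_t^{-1/2}(g_{t-1}-g_t)\,\big|\,\nu_1,\dots,\nu_{t-1}\big]=\frac\pi{\sqrt{8\beta}}P_tg_{t-1}.$$

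All these vectors are bounded, because $f_t\le f_0$. Sum over $t$, take expectations and apply (18). Since $2\sqrt8/\pi^2<1$, this proves (11). □

*Proof.* [Proposition 2] Keep the preceding notation. Let $v_t=u-Ax_t$ be the residual, so that $\|v_t\|\le\sqrt{f_0}$. Put $y=x^*-x_0$, which is not random. Then $Ay=v_0-n$ and $(I-P_t)y=(I-P_t)x^*$. The identity $v_{t-1}=Ay+A(x_0-x_{t-1})+n$ gives

$$f_{t-1}=\langle P_tg_{t-1},y\rangle+\langle(I-P_t)g_{t-1},x^*\rangle+\langle g_{t-1},x_0-x_{t-1}\rangle+\langle v_{t-1},n\rangle.\tag{19}$$

We average (19) over $t=1,\dots,T$, take expectations, and bound the four terms in turn.

The support of $y$ is admissible, so $\|y\|\le(\sqrt{f_0}+\|n\|)/\sqrt\alpha$. By (11) and the choice of $T$, the first term contributes at most

$$\frac{(4+\ln\kappa)\sqrt{\beta f_0}\,\|y\|}T\le\frac{f_0+\sqrt{f_0}\,\|n\|}{400}.$$

By (4), the second term is at most $Dm^{-1/2}\|P_{\mathcal S_t\setminus\mathcal S_{t-1}}g_{t-1}\|$. By (12) and Cauchy–Schwarz, it contributes at most $D\sqrt{\beta f_0/(mT)}$.

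For the third term, let $w_t^2=\langle g_{t-1},Q_t^{-1}g_{t-1}\rangle$ with $w_t\ge0$. The vector $x_0-x_{t-1}$ is supported in $\mathcal S_t$, so the term is at most $w_t\|A(x_0-x_{t-1})\|\le2w_t\sqrt{f_0}$. By (7) and (10),

$$\mathbb E[f_{t-1}-f_t]\ge\frac\pi{4\sqrt\kappa}\,\mathbb Ew_t^2.$$

Summing gives $\sum_t\mathbb Ew_t^2\le\frac4\pi\sqrt\kappa\,f_0$. Since $T\ge1600\sqrt\kappa$, the third term contributes at most

$$\frac4{\sqrt\pi}\Big(\frac{\sqrt\kappa}T\Big)^{1/2}f_0\le0.057f_0.$$

The fourth term is at most $\sqrt{f_0}\,\|n\|$.

Set $\zeta=1.0025\|n\|+D\sqrt{\beta/(mT)}$. Since $f_T\le f_{t-1}$ for every $t\le T$, the four bounds give

$$\mathbb Ef_T\le\frac{f_0}{16}+\zeta\sqrt{f_0}\le\frac{f_0}8+4\zeta^2\le\frac{f_0}8+\frac{8\beta D^2}{mT}+9\|n\|^2.\qquad\square$$

*Proof.* [Theorem 1] Let $m_e=\lceil2^e/T\rceil$. During a phase, the number of projections used for expansion is

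$$T\sum_{e=1}^Jm_e\le\sum_{e=1}^J(2^e+T)=r-2.$$

The initial support and $\mathcal X^*$ account for two more members of $\mathcal M$. Thus the union of the working set with $\mathcal X^*$ is admissible throughout the phase, whatever the cycle lengths. The operation counts follow, since each expansion uses one full gradient and each epoch has at most $B$ steps.

Condition on the vector $\bar x\in\Sigma_K$ at the start of a phase, and put $D=\|\bar x-x^*\|$. Every working set $\mathcal S$ in the phase contains $\operatorname{supp}(\bar x)$, so $\|x^*-P_{\mathcal S}x^*\|\le D$.

Let $F_e$ be the expected objective after epoch $e$. Then $F_0\le2\beta D^2+2\|n\|^2$. Redrawing the cycle lengths conditions on an event of probability at least $1/2$, by Lemma 2.1. This at most doubles the expectation of the nonnegative variable $f(x_T)$. Applying Proposition 2 conditionally on the start of epoch $e$, with $m_eT\ge2^e$, gives

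$$F_e\le\tfrac14F_{e-1}+16\beta D^2\,2^{-e}+18\|n\|^2.$$

By induction, $F_e\le32\beta D^2\,2^{-e}+24\|n\|^2$.

Let $x$ be the vector just before pruning. Since $x^*\in\Sigma_K$, we have $\|H_K(x)-x\|\le\|x^*-x\|$. Together with (3), this gives

$$\|H_K(x)-x^*\|^2\le4\|x-x^*\|^2\le\frac4\alpha\|A(x-x^*)\|^2\le\frac8\alpha\big(f(x)+\|n\|^2\big).$$

Because $2^J\ge1024\kappa$,

$$\mathbb E\|H_K(x)-x^*\|^2\le256\,\kappa\,2^{-J}D^2+\frac{200}\alpha\|n\|^2\le\frac{D^2}4+\frac{200}\alpha\|n\|^2.$$

The initial projection at most doubles the error. Iterating over the phases yields

$$\mathbb E\|\hat x-x^*\|^2\le4^{1-I}\|x_{\rm init}-x^*\|^2+\frac{800}{3\alpha}\|n\|^2,$$

which implies (15). □

*Proof.* [Theorem 2] Put $a=20\alpha$ and $b=\beta/1.95$, so that $b/a=\kappa/39\ge2$. Draw $\gamma\in[a,b]$, independently of the step sizes, with density $Z^{-1}\gamma^{-8/5}$. The normalizing constant satisfies

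$$Z=\tfrac53\big(a^{-3/5}-b^{-3/5}\big)\ge\tfrac12a^{-3/5}.$$

Let $A$ be the positive definite square root of

$$\gamma\begin{pmatrix}I_k&0.95I_k\\0.95I_k&I_k\end{pmatrix}.$$

The eigenvalues of $A^\top A$ are $0.05\gamma$ and $1.95\gamma$, and both lie in $[\alpha,\beta]$. Let $x_0$ equal one on the first $k$ coordinates and zero on the others.

*The dynamics.* Suppose that $x_i$ equals $c\ne0$ on one half of the coordinates and zero on the other. With $s=\mu_i\gamma$, the gradient step produces the value $(1-s)c$ on the occupied half and $-0.95sc$ on the other half. Their moduli are equal for only two values of $s$, both nonzero, so a tie has probability zero. Thresholding keeps exactly the larger half. Almost surely, therefore,

$$\ln\frac{\|x_I\|}{\|x_0\|}=\sum_{i=0}^{I-1}h(\mu_i\gamma),\qquad h(s)=\ln\max\{|1-s|,\,0.95|s|\}.\tag{20}$$

The function $h$ is bounded below. With $s_1=1/0.95$, it is nonpositive on $[0,s_1]$ and nonnegative elsewhere.

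*A positive integral.* Define $\Phi(\sigma)=\int_0^\sigma h(s)s^{-8/5}ds$. Use $h(s)\ge\ln(1-s)\ge-s-s^2$ on $[0,1/2]$, and $h(s)\ge\ln(0.95s)$ on $[1/2,\infty)$. Since $\ln0.475>-3/4$,

$$\Phi(\infty)\ge2^{3/5}\Big(-\frac{10}7+\frac53\ln0.475+\frac{25}9\Big)>2^{3/5}\cdot\frac{25}{252}>0.$$

So $\Phi$ is bounded below and is nonnegative for all large $\sigma$. Hence there is an absolute constant $C_0$ with $\sigma^{3/5}\Phi(\sigma)\ge-C_0$ for all $\sigma>0$.

*The average progress of any step.* If $\mu\le0$ or $\mu a\ge s_1$, then $h(\mu\gamma)\ge0$ on $[a,b]$. Otherwise $\Phi(\mu a)\le0$, and

$$\int_a^bh(\mu\gamma)\gamma^{-8/5}d\gamma=\mu^{3/5}\big(\Phi(\mu b)-\Phi(\mu a)\big)\ge-C_0b^{-3/5}.$$

For every real $\mu$, it follows that $\mathbb E_\gamma h(\mu\gamma)\ge-2C_0(39/\kappa)^{3/5}$.

By (20) and Jensen's inequality, (16) holds on average over $\gamma$ with $C=2C_0\cdot39^{3/5}$. It therefore holds for some fixed $\gamma$. □
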